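\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AF}{\textup{($\mathcal{A}_F$)}}
\newcommand{\Ab}{\textup{($\mathcal{A}_b$)}}
\newcommand{\Ac}{\textup{($\mathcal{A}_c$)}}
\newcommand{\Ag}{\textup{($\mathcal{A}_g$)}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
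\DeclareMathOperator{\supp}{supp}

\title{Exact Integrability Conditions for Robust Utility Problems with Time Consistent Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time consistent penalties for which the finiteness of the robust utility can be decided from the law of the payoff. Apart from the cases where the admissible losses are exactly the integrable ones or exactly the bounded ones, this is possible if and only if the minimal penalty differs from a multiple of the relative entropy by a bounded amount. The result holds in every filtration that carries a Brownian motion or a L\'evy process of infinite activity. It extends to valuations that are not convex and, with expected utility in place of entropy, to valuations that are not cash additive. We derive the corresponding criterion for the generator of a BSDE with jumps. The proof rests on the fact that an entropic valuation lies between any two law invariant bounds on a time consistent monetary valuation.
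\end{abstract}

\section*{Introduction}

An agent who does not trust her reference probability $P$ may evaluate a payoff $\U$ by the robust utility
\begin{equation}\label{V}
V(\U)=\inf_{Q\ll P}\big\{E_Q[\U]+\gamma(Q)\big\},
\end{equation}
where the penalty $\gamma$ measures how implausible $Q$ is. The classical choice is a multiple of the relative entropy $H(Q|P)$, as in \citet{HSTW} and \citet{BMS}. Two larger classes were considered by \citet{FMM}. These are the $f$-divergences and the time consistent penalties, the latter being expected time integrals of a convex function of the Girsanov coefficients of $Q$ (see \citet{DPR}). \citet{KMT} studied time consistent penalties in a filtration with jumps and related the value to a quadratic-exponential BSDE. They require the payoff to lie in the space $L^{\exp}$ of variables with all exponential moments, and the penalty to dominate an increasing affine function of the entropy.

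One would like to replace such sufficient conditions by an exact one. For $\gamma=KH(\cdot|P)$ this can be done: the value is finite if and only if $E[e^{-\U/K}]<\infty$. For other penalties, and for the associated BSDEs, there has been a long search for the weakest possible integrability; see \citet{BH06,BH08}, \citet{DHR}, \citet{EMN}, \citet{HT} and \citet{FH}. The conditions found there are sufficient, and their optimality, where known, is shown by examples. The static theory suggests that many exact conditions should exist, since convex risk measures are naturally defined on general Orlicz hearts (\citet{CL}).

In this paper we show that time consistency leaves almost no room for them. Any integrability condition, whether it concerns moments, tails or quantiles, defines a law invariant set of random variables. We prove that the set of nonnegative losses $X$ with $V(-X)>-\infty$ is law invariant if and only if it is $L^1_+$, or it is $L^\infty_+$, or there are constants $K>0$ and $C$ such that
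\begin{equation}\label{intro}
K\,H(Q|P)-C\ \le\ \overline\gamma(Q)\ \le\ K\,H(Q|P)+C\qquad\text{for all }Q\ll P,
\end{equation}
where $\overline\gamma$ is the minimal penalty. Thus a purely qualitative hypothesis forces the entropic lower bound of \citet{KMT}, together with an upper bound having the same constant. We also show that $L^{\exp}$ is the only law invariant space strictly between $L^\infty$ and $L^1$ that can be the natural space (the heart) of such a problem. In particular no $L^p$ with $1<p<\infty$ can. For a BSDE with a deterministic generator, \eqref{intro} becomes the requirement that the generator be a bounded perturbation of the entropic one.

The closest earlier result is the theorem of \citet{KS}: in discrete time, a law invariant, time consistent and relevant risk measure is entropic. They also show that without cash additivity one obtains expected utility. Continuous time versions, including a description of the law invariant quadratic BSDEs, are due to \citet{BDMS}, and a finite horizon version is given by \citet{BPS}. These theorems assume that the \emph{value} of every bounded claim depends only on its law. We assume this only for the \emph{finiteness} of the value, which is automatic for bounded claims. Two other works are related in spirit. \citet{BS} showed that differentiable, dynamically consistent preferences over lotteries are close to expected utility after an event of small probability. \citet{IPS} asked how well a static risk measure can be approximated by a time consistent one, and proved that on finite trees the approximation factors are NP-hard to compute. We find that in continuous time the best approximation of a law invariant functional is always entropic.

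Our proof has two parts. We first show that every time consistent monetary valuation, law invariant or not, has an entropic valuation between its best and worst values on each law. We then glue together infinitely many claims near time $0$ to pass from finiteness to uniform estimates. The idea of embedding a law in a nearest neighbour random walk comes from \citet{KS}, and the duality between attainable laws and excessive functions comes from \citet{DS}. The gluing is a form of the classical gliding hump argument. In both parts, the zero-one law at time $0$ takes the place of law invariance.

Section \ref{framework} describes the framework. In Section \ref{scale} we construct the entropic valuation, or more generally the utility function, attached to a time consistent valuation. Section \ref{domains} classifies the law invariant domains. Section \ref{BSDE} applies the classification to penalties and to BSDEs with jumps.

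\section{Framework of the problem}\label{framework}

\subsection{Setting and notations}

We work on $(\Omega,\F_T,(\F_t)_{0\le t\le T},P)$, where $T<\infty$, the filtration is right continuous and complete, and $\F_0$ is trivial. The following assumption is in force throughout.
\begin{itemize}
\item[\AF] For every $t>0$, the space $(\Omega,\F_t,P)$ is atomless.
\end{itemize}
It holds if there is an adapted Brownian motion, or an adapted L\'evy process with infinite L\'evy measure, because these have continuous marginal laws \citep[Theorem 27.4]{Sato}.

We write $X\sim m$ if $X$ has law $m$ under $P$. A set of random variables is \emph{law invariant} if membership depends only on the law. A law $m'$ \emph{dominates} $m$ if $m'((x,\infty))\ge m((x,\infty))$ for all $x$. We put $t_n=2^{-n}T$ and use two standard facts.
\begin{itemize}
\item[(F1)] A variable that is $\F_{t_n}$-measurable for all $n$ is constant. For $Y\in L^1$, we have $E[Y|\F_{t_n}]\to E[Y]$ a.s.\ and in $L^1$.
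\item[(F2)] If the law of $X'$ dominates $m$, there is $X\sim m$ with $X\le X'$. If it is dominated by $m$, there is $X\sim m$ with $X\ge X'$.
\end{itemize}
For (F2), write $X'$ as its quantile function evaluated at a uniform variable \citep[Appendix A.3]{FS}.

\begin{Definition}\label{valuation}
A \emph{valuation} is a family $\rho$ of maps $\rho_t:L^\infty\to L^\infty(\F_t)$, $0\le t\le T$, such that:
\begin{enumerate}
\item[(i)] $\rho_t(X)\le\rho_t(X')$ if $X\le X'$;
\item[(ii)] $\rho_t(X)=X$ if $X$ is $\F_t$-measurable;
\item[(iii)] $\rho_t(\one_AX+\one_{A^c}X')=\one_A\rho_t(X)+\one_{A^c}\rho_t(X')$ for $A\in\F_t$;
\item[(iv)] $\rho_s(\rho_t(X))=\rho_s(X)$ for $s\le t$ (time consistency).
\end{enumerate}
It is \emph{monetary} if $\rho_t(X+c)=\rho_t(X)+c$ for all $c\in\R$.
\end{Definition}

We think of $X$ as a loss. No convexity or strict monotonicity is required. Two continuity properties will be assumed where stated.
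\begin{itemize}
\item[\Ab] $\rho_0(X_n)\uparrow\rho_0(X)$ whenever $X_n,X\in L^\infty$ and $X_n\uparrow X$ a.s.
\item[\Ac] For all $a,b\in\R$, we have $\rho_0(a\one_{A^c}+b\one_A)\to a$ as $P(A)\to0$.
\end{itemize}
For $X$ bounded from below we set $\rho_0(X)=\sup_n\rho_0(X\wedge n)$. Under \Ab, an exchange of suprema shows that this extension is continuous along increasing sequences. The \emph{domain} of $\rho$ is
\[
\D(\rho)=\{X\in L^0_+:\rho_0(X)<\infty\}.
\]

For $\theta\in\R\setminus\{0\}$, the entropic functional is $e_\theta(X)=\theta^{-1}\log E[e^{\theta X}]$. We set $e_0(X)=E[X]$, $e_{-\infty}(X)=\essinf X$ and $e_{\infty}(X)=\esssup X$, and we write $e_\theta(m)$ when $X\sim m$. The conditional versions of these functionals are monetary valuations. If $m$ has compact support, then $\theta\mapsto e_\theta(m)$ is continuous and nondecreasing on $[-\infty,\infty]$. For finite $\theta$ we have $u_\theta(e_\theta(m))=\int u_\theta\,dm$, where
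\[
u_\theta(x)=(e^{\theta x}-1)/\theta,\qquad u_0(x)=x.
\]

\subsection{The optimization problem}\label{problem}

Our main example is the problem of \citet{KMT}. The filtration carries a Brownian motion $W$ and an integer valued random measure with compensator $\nu=\xi_t(x)\lambda(dx)dt$, which together have the weak representation property. Each $Q\ll P$ has Girsanov coefficients $(\eta,\psi)$: under $Q$, the process $W$ has drift $\eta$ and the compensator is $(1+\psi)\nu$.

Let $r(t,\omega,\eta,\psi)\in[0,\infty]$ be a predictable integrand, convex in $(\eta,\psi)$, with $r(t,\omega,0,0)=0$. It is set to $+\infty$ when $\psi\notin L^2(\lambda)$. Given $\beta>0$ and a discount factor $S$ with bounded nonnegative rate, put
\[
R_{s,t}(Q)=\beta\int_s^tS_v\,r(v,\eta_v,\psi_v)\,dv,\qquad \gamma(Q)=E_Q[R_{0,T}(Q)].
\]
The problem is \eqref{V}, where $\U$ is the total discounted utility and $Q$ ranges over the measures with $\gamma(Q)<\infty$. The next statement is standard (compare \citet{BN}), and its proof is recalled in the Appendix.

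\begin{Proposition}\label{isvaluation}
The formula $\rho_t(X)=\esssup_{Q\sim P}E_Q[X-R_{t,T}(Q)\,|\,\F_t]$ defines a monetary valuation that satisfies \Ab. Moreover $V(\U)=-\rho_0(-\U)$ for every $\U$ bounded from above.
\end{Proposition}

Sections \ref{scale} and \ref{domains} deal with an arbitrary valuation and use no property of the filtration beyond those of Section 1.1.

\section{Some auxiliary results and existence of a scale}\label{scale}

\subsection{Auxiliary results}

\begin{Lemma}\label{paste}
Let $A_0,\dots,A_N$ be a partition of $\Omega$ with $A_i\in\F_{s_i}$ for $i\ge1$, and let $X_0,\dots,X_N\in L^\infty$. For $s\le\min_is_i$,
\[
\rho_s\Big(\one_{A_0}X_0+\sum_{i=1}^N\one_{A_i}X_i\Big)=\rho_s\Big(\one_{A_0}X_0+\sum_{i=1}^N\one_{A_i}\rho_{s_i}(X_i)\Big).
\]
\end{Lemma}

\begin{proof}
For $A\in\F_t$, properties (ii) and (iii) show that $\one_AX+\one_{A^c}X'$ and $\one_A\rho_t(X)+\one_{A^c}X'$ have the same image under $\rho_t$. By (iv) they have the same image under $\rho_s$ for $s\le t$. Apply this to $A_1,\dots,A_N$ in turn.
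\end{proof}

Finitely many events $F_n\in\F_{t_n}$ can be made disjoint, without changing their union, by passing to $F_n\setminus\bigcup_{j>n}F_j\in\F_{t_n}$. Note also that if $\rho_s(X)\le x$ for a constant $x$, then $\rho_{s'}(X)\le x$ for all $s'\le s$.

Let $\Lambda\subset\R$ be finite and let $\mathcal P(\Lambda)$ be the simplex of laws on $\Lambda$. For $x\in\Lambda$ and $t>0$, let $\K^-_\Lambda(x,t)$ be the closure of the set of laws of the $\Lambda$-valued, $\F_t$-measurable variables $X$ such that $\rho_s(X)\le x$ for some $s>0$. Define $\K^+_\Lambda(x,t)$ in the same way with $\rho_s(X)\ge x$. These sets decrease as $t\downarrow0$, and we put
\[
\K^\pm_\Lambda(x)=\bigcap_{t>0}\K^\pm_\Lambda(x,t).
\]
The sets $\K^\pm_\Lambda(x)$ are compact, contain the Dirac mass $\delta_x$, and increase with $\Lambda$. Moreover $\K_\Lambda^-(x)$ increases with $x$. Every statement about $\K^-$ has a mirror statement about $\K^+$, obtained from the valuation $X\mapsto-\rho_t(-X)$.

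\begin{Lemma}\label{house}
Let $x\in\Lambda$.
\begin{enumerate}
\item $\K^-_\Lambda(x)\cup\K^+_\Lambda(x)=\mathcal P(\Lambda)$.
\item $\K^-_\Lambda(x)$ is convex.
\item If $m\in\K^-_\Lambda(x)$ and $m_y\in\K^-_\Lambda(y)$ for each $y\in\Lambda$, then $\sum_ym(\{y\})\,m_y\in\K^-_\Lambda(x)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Fix $m\in\mathcal P(\Lambda)$ and $t>0$, and take an $\F_t$-measurable $X\sim m$. By (F1), the event that $\rho_{t_n}(X)\le x$ for infinitely many $n$ has probability $0$ or $1$.

Suppose that it has probability $1$, and let $\varepsilon>0$. Some finite union $B$ of events $\{\rho_{t_n}(X)\le x\}$ with $t_n\le t$ has $P(B)\ge1-\varepsilon$. By Lemma \ref{paste}, the variable $X'=\one_BX+\one_{B^c}x$ satisfies $\rho_s(X')\le x$ for small $s>0$. Hence $m\in\K^-_\Lambda(x,t)$.

If the probability is $0$, then a.s.\ $\rho_{t_n}(X)\ge x$ for infinitely many $n$, and the same argument gives $m\in\K^+_\Lambda(x,t)$. One of the two alternatives holds for arbitrarily small $t$, which proves the claim.

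2 and 3. Let $m_i\in\K^-_\Lambda(y_i)$ for $1\le i\le N$, and fix $t,\varepsilon>0$. By the definition and (F1), there are $\Lambda$-valued, $\F_t$-measurable variables $X_i$ and $s\in(0,t]$ such that
\[
\rho_s(X_i)\le y_i,\qquad E\big|P(X_i=z|\F_s)-m_i(\{z\})\big|\le\varepsilon\quad(z\in\Lambda).
\]
For any $\F_s$-measurable partition $(A_i)$, the variable $X=\sum_i\one_{A_i}X_i$ then satisfies
\[
\rho_s(X)\le\sum_iy_i\one_{A_i},\qquad\Big|P(X=z)-\sum_iP(A_i)\,m_i(\{z\})\Big|\le N\varepsilon .
\]
For 2, take all $y_i=x$ and prescribe the $P(A_i)$, which is possible by \AF. For 3, let $(y_i)$ enumerate $\Lambda$. Since $m\in\K^-_\Lambda(x,s)$, there is a $\Lambda$-valued, $\F_s$-measurable $Y$, with law arbitrarily close to $m$, such that $\rho_{s'}(Y)\le x$ for some $s'\in(0,s]$. With $A_i=\{Y=y_i\}$ we get $\rho_{s'}(X)\le\rho_{s'}(Y)\le x$.
\end{proof}

For $a<x<b$, call $p\in[0,1]$ \emph{fair} for $(a,x,b)$ if
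\[
p\delta_b+(1-p)\delta_a\in\K^-_{\{a,x,b\}}(x)\cap\K^+_{\{a,x,b\}}(x).
\]
A fair $p$ always exists. Indeed, the two memberships define closed subsets of $[0,1]$, which contain $0$ and $1$ respectively and cover $[0,1]$ by Lemma \ref{house}.

For a law $m$ with compact support, write $m\lhd x$ if there are $X\sim m$ and $s>0$ with $\rho_s(X)\le x$. Define $m\rhd x$ in the same way with $\rho_s(X)\ge x$. By (F2), $m\lhd x$ as soon as $m'\lhd x$ for some $m'$ that dominates $m$.

\begin{Lemma}\label{embed}
Let $\Lambda=\{x_0<\dots<x_N\}$ and let $p_i$ be fair for $(x_{i-1},x_i,x_{i+1})$, $0<i<N$. Let $m\in\mathcal P(\Lambda)$ and $x\in\Lambda$.
\begin{enumerate}
\item Suppose that $u:\Lambda\to\R$ is strictly increasing and that
\begin{equation}\label{harmonic}
u(x_i)=p_iu(x_{i+1})+(1-p_i)u(x_{i-1}),\qquad 0<i<N.
\end{equation}
If $\int u\,dm\le u(x)$, then $m\in\K^-_\Lambda(x)$. If $\int u\,dm<u(x)$, then $m\lhd x$.
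\item If all $p_i=1$ and $\min\supp m<x$, then $m\lhd x$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\textbf{Step 1}: We show that $m\in\K^-_\Lambda(x)$ in both cases. For $f:\Lambda\to\R$, let
\[
v(y)=\max\Big\{\int f\,dm':m'\in\K^-_\Lambda(y)\Big\},\qquad y\in\Lambda .
\]
Then $v\ge f$, the function $v$ is nondecreasing, and part 3 of Lemma \ref{house} gives
\[
v(x_i)\ge p_iv(x_{i+1})+(1-p_i)v(x_{i-1}).
\]
In case 1 this means that $v=\varphi\circ u$ with $\varphi$ piecewise linear, concave and nondecreasing. By Jensen's inequality,
\[
\int f\,dm\le\int\varphi(u)\,dm\le\varphi\Big(\int u\,dm\Big)\le v(x).
\]
In case 2 we have $v(x_1)=\dots=v(x_N)\ge\max f$, so again $\int f\,dm\le v(x)$. Since $f$ is arbitrary and $\K^-_\Lambda(x)$ is closed and convex, it contains $m$.

\textbf{Step 2}: We obtain the exact law, under the strict inequality of case 1 or in case 2. Let $a$ and $b$ be the smallest and largest points of $\supp m$. If $x\ge b$, any $X\sim m$ will do. Otherwise $a<x<b$, and we replace $\Lambda$ by $\Lambda\cap[a,b]$. For small $\varepsilon>0$, Step 1 gives $m'=(1-\varepsilon)m+\varepsilon\delta_b\in\K^-_\Lambda(x)$. Since $m(\{a\})>0$, we have $m'([y,b])>m([y,b])$ for every $y\in\Lambda\setminus\{a\}$. So every law on $\Lambda$ close enough to $m'$ dominates $m$, and $m\lhd x$.
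\end{proof}

\subsection{Existence of a scale}

\begin{Theorem}\label{sandwich}
For every monetary valuation $\rho$ there is $\theta\in[-\infty,\infty]$ such that, for every compactly supported law $m$ and every $x\in\R$,
\[
e_\theta(m)<x\ \Rightarrow\ m\lhd x,\qquad\qquad e_\theta(m)>x\ \Rightarrow\ m\rhd x .
\]
In particular,
\begin{equation}\label{infsup}
\inf_{X\sim m}\rho_0(X)\ \le\ e_\theta(m)\ \le\ \sup_{X\sim m}\rho_0(X).
\end{equation}
\end{Theorem}

\begin{proof}
For $h>0$, let $p_h$ be fair for $(-h,0,h)$. Since $\rho$ is monetary, $p_h$ is fair for every triple $(y-h,y,y+h)$. Put
\[
\theta_h=\frac1h\log\frac{1-p_h}{p_h}\in[-\infty,\infty].
\]
Let $m^h$ be the image of $m$ under rounding up to $h\mathbb Z$, and let $x_h$ be the smallest point of $h\mathbb Z$ strictly above $e_{\theta_h}(m^h)$. Then $x_h\le e_{\theta_h}(m)+2h$.

We claim that $m^h\lhd x_h$. If $0<p_h<1$, then $u_{\theta_h}$ satisfies \eqref{harmonic} on every finite interval of $h\mathbb Z$, and part 1 of Lemma \ref{embed} applies. If $p_h=1$, then $\theta_h=-\infty$ and part 2 applies. If $p_h=0$, then $x_h>\max\supp m^h$ and the claim is trivial.

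Hence $m\lhd e_{\theta_h}(m)+2h$. The mirror argument, with the same $p_h$, gives $m\rhd e_{\theta_h}(m)-2h$. Now let $\theta$ be any cluster point of $\theta_h$ as $h\downarrow0$. It does not depend on $m$, and we conclude by the continuity of $e_\theta(m)$ in $\theta$.
\end{proof}

The following is immediate from \eqref{infsup}.

\begin{Corollary}\label{between}
Let $\rho$ be a monetary valuation. If $\phi_1,\phi_2:L^\infty\to[-\infty,\infty]$ depend only on the law and $\phi_1\le\rho_0\le\phi_2$, then $\phi_1\le e_\theta\le\phi_2$.
\end{Corollary}

\begin{Remark}
With $\phi_1=\phi_2=\rho_0$ this is the Kupper--Schachermayer theorem in our setting. With $\phi_1=\phi-\varepsilon$ and $\phi_2=\phi+\varepsilon$, it says that no monetary valuation approximates a law invariant $\phi$ better than an entropic one. The same holds for multiplicative errors, and for approximation on any law invariant set of claims.
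\end{Remark}

\begin{Remark}
The theorem can fail for jumps of finite activity without a Brownian motion, where \AF\ does not hold. Let the filtration be generated by a Poisson process $N$ of rate $1$ on $[0,1]$. Let $\rho$ be the upper expectation over all intensities with values in $[\frac12,\frac32]$. Then $Y_t=\rho_t(X)$ solves $dY=-\frac12|Z|\,dt+Z\,(dN-dt)$.

Let $X=\one_A$ with $P(A)=\frac12$, and put $I=E\int_0^1|Z|\,dt$. Then $Y_0=\frac12+\frac12I$ and $\frac12=E|X-Y_0|\le\frac52I$, so $Y_0\ge0.6$. The densities have second moment at most $e^{1/4}$, so $Y_0\le e^{1/8}/\sqrt2<0.9$. By homogeneity, $\rho_0(c\one_A)/c\in[0.6,0.9]$ for all such $A$ and all $c>0$. But $e_\theta(c\one_A)/c$ tends to $0$, $\frac12$ or $1$ as $c\downarrow0$.
\end{Remark}

We now drop cash additivity. A strictly increasing $u:\R\to\R$ is a \emph{scale} for $\rho$ if, for every compactly supported $m$ and every $x\in\R$,
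\begin{equation}\label{defscale}
\int u\,dm<u(x)\ \Rightarrow\ m\lhd x,\qquad\qquad\int u\,dm>u(x)\ \Rightarrow\ m\rhd x .
\end{equation}
When $\theta$ is finite in Theorem \ref{sandwich}, the function $u_\theta$ is a scale.

\begin{Theorem}\label{existscale}
Every valuation that satisfies \Ac\ has a scale.
\end{Theorem}

\begin{proof}
\textbf{Step 1}: Let $a<x<b$. By \Ac\ there is $\kappa=\kappa(a,x,b)\in(0,\frac12)$ such that
\[
\rho_0(a\one_{A^c}+b\one_A)<x<\rho_0(b\one_{A^c}+a\one_A)\qquad\text{whenever }P(A)<\kappa .
\]
Suppose that $\{a,x,b\}\subset\Lambda\subset[a,b]$ and that $p\delta_b+(1-p)\delta_a\in\K^-_\Lambda(x)\cap\K^+_\Lambda(x)$. Then $\kappa\le p\le1-\kappa$. Indeed, $p>1-\kappa$ would give $X\ge a$ with $P(X\ne b)<\kappa$ and $\rho_0(X)\le x$, which contradicts monotonicity. The case $p<\kappa$ is symmetric.

In particular all fair probabilities lie in $(0,1)$. So for each finite $\Lambda\supset\{0,1\}$ we can choose fair $p_i$ and solve \eqref{harmonic} by a strictly increasing $u_\Lambda$ with $u_\Lambda(0)=0$ and $u_\Lambda(1)=1$. For $a<x<b$ in $\Lambda$, Lemma \ref{embed} and its mirror statement, applied on $\Lambda\cap[a,b]$, give
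\begin{equation}\label{ratio}
\kappa(a,x,b)\le\frac{u_\Lambda(x)-u_\Lambda(a)}{u_\Lambda(b)-u_\Lambda(a)}\le1-\kappa(a,x,b).
\end{equation}

\textbf{Step 2}: Fix a finite $\Lambda_0\supset\{0,1\}$. By \eqref{ratio}, the increments of $u_\Lambda$ between consecutive points of $\Lambda_0$ are comparable with each other, uniformly in $\Lambda\supset\Lambda_0$. By the normalization, they are bounded and bounded away from $0$. Take an ultrafilter containing all the sets $\{\Lambda:\Lambda\supset\Lambda_0\}$. The pointwise limit $u$ of $u_\Lambda$ along it is finite and strictly increasing.

If $m$ has finite support and $\int u\,dm<u(x)$, the same inequality holds for some $u_\Lambda$ with $\Lambda\supset\supp m\cup\{x\}$. Hence $m\lhd x$ by Lemma \ref{embed}.

Now let $m$ have compact support and left continuous quantile function $q$. The law $m_n=\frac1n\sum_{j=1}^n\delta_{q(j/n)}$ dominates $m$. Since $u\circ q$ is monotone and bounded, $\int u\,dm_n\to\int u\,dm$. This gives the first implication in \eqref{defscale}. The second is symmetric.
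\end{proof}

\section{Law invariant domains}\label{domains}

\subsection{Auxiliary estimates}

The next lemma assembles infinitely many claims into a single one, while controlling both its law and its value.

\begin{Lemma}\label{glue}
Assume \Ab, and let $b\ge0$. For $k\ge1$, let $X_k\ge b$ and $Y_k\ge0$ be bounded variables, and let $c_k\ge b$ and $\kappa_k>0$ be constants with $\sum_k\kappa_k\le\frac14$. Suppose that for each $k$, almost surely,
\begin{equation}\label{io}
\rho_{t_n}(X_k)\le c_k\quad\text{for infinitely many }n .
\end{equation}
Then there is a partition $A_0,A_1,\dots$ of $\Omega$ such that, for $k\ge1$,
\begin{equation}\label{mass}
\tfrac12\kappa_k\le P(A_k)\le\kappa_k,\qquad\tfrac14\kappa_kE[Y_k]\le E[\one_{A_k}Y_k]\le2\kappa_kE[Y_k],
\end{equation}
and
\begin{equation}\label{glued}
\rho_0\Big(b\one_{A_0}+\sum_{k\ge1}\one_{A_k}X_k\Big)\le\rho_0\Big(b\one_{A_0}+\sum_{k\ge1}\one_{A_k}c_k\Big).
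\end{equation}
The same holds with the inequalities in \eqref{io} and \eqref{glued} both reversed.
\end{Lemma}

\begin{proof}
By \eqref{io} and (F1), for each $k$ the event
\[
F_{k,n}=\big\{\rho_{t_n}(X_k)\le c_k,\ \ \tfrac12E[Y_k]\le E[Y_k|\F_{t_n}]\le2E[Y_k]\big\}\in\F_{t_n}
\]
occurs a.s.\ for infinitely many $n$.

We construct integers $0=n_1<n_2<\cdots$ and events $G_k$ by induction. Given $n_k$, choose a finite set $I_k$ of integers $\ge n_k$ with $P(\bigcup_{n\in I_k}F_{k,n})\ge\kappa_k$. Make these events disjoint, then shrink them using \AF. We obtain disjoint events $B_n\subset F_{k,n}$, with $B_n\in\F_{t_n}$ for $n\in I_k$, whose union $G_k$ has probability $\kappa_k$. By (F1), choose $n_{k+1}>\max I_k$ such that
\[
E\big|P(G_k|\F_{t_{n_{k+1}}})-\kappa_k\big|\le\kappa_k/4 .
\]

The event $G'_k=\bigcup_{j>k}G_j$ belongs to $\F_{t_{n_{k+1}}}$ and has probability at most $\frac14$. Hence $P(G_k\cap G'_k)\le\kappa_k/2$. The events $A_k=G_k\setminus G'_k$ are disjoint and satisfy the first part of \eqref{mass}. Let $A_0$ be the complement of their union.

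Each $A_k$ is the disjoint union of the events $B_n\setminus G'_k\in\F_{t_n}$, $n\in I_k$, and these are contained in $F_{k,n}$. Conditioning on $\F_{t_n}$ on each of them gives the second part of \eqref{mass}. Lemma \ref{paste}, applied to the same events, gives \eqref{glued} when $X_k$ and $c_k$ are replaced by $b$ for all $k>N$. As $N\to\infty$ both claims increase, and \Ab\ gives \eqref{glued}. The reversed case is identical.
\end{proof}

We next compare the domain with an integrability condition, without any invariance hypothesis.

\begin{Proposition}\label{unbounded}
Assume \Ab. Let $u$ be a scale for $\rho$ and let $m$ be a law on $[0,\infty)$.
\begin{enumerate}
\item If $\int u\,dm=\infty$, there is $X\sim m$ with $\rho_0(X)=\infty$.
\item If $\int u\,dm<\infty$, there is $X\sim m$ with $\rho_0(X)<\infty$.
\end{enumerate}
For a monetary valuation satisfying \Ab, with $\theta\in[-\infty,\infty]$ as in Theorem \ref{sandwich}, both statements hold with $e_\theta(m)$ in place of $\int u\,dm$.
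\end{Proposition}

\begin{proof}
Adding a constant to $u$, we may assume that $u(0)=1$.

1. Let $\zeta\sim m$. Choose $0=b_0<b_1<\cdots$ such that $\zeta_k=\zeta\one_{\{b_{k-1}<\zeta\le b_k\}}$ satisfies $E[u(\zeta_k)]>u(k)$. By \eqref{defscale} there is $X_k$, with the law of $\zeta_k$, such that $\rho_0(X_k)\ge k$. For $x\ge0$,
\[
P\big(\sup_kX_k>x\big)\le\sum_kP(\zeta_k>x)\le P(\zeta>x).
\]
By (F2) there is $X\sim m$ with $X\ge\sup_kX_k$, and then $\rho_0(X)=\infty$.

2. We may assume that $m$ has unbounded support. With $q$ the quantile function of $m$, put
\[
a_k=q(1-2^{-k}),\qquad p_k=\frac1{2u(a_{k+1})},\qquad\kappa_k=\frac{4\cdot2^{-k}}{p_k}.
\]
Then $a_k\uparrow\infty$. Since $\sum_k2^{-k-2}u(a_{k+1})\le\int u\,dm$, there is $k_0$ with $\sum_{k\ge k_0}\kappa_k\le\frac14$. Let $b=a_{k_0}$ and, for $k\ge k_0$, let $m_k=p_k\delta_{a_{k+1}}+(1-p_k)\delta_b$. We have
\[
\int u\,dm_k\le u(b)+\tfrac12\min\big(1,\,u(\infty)-u(b)\big)<u(\infty).
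\]
So there is a single $c>b$ such that $\int u\,dm_k<u(c)$ for all $k\ge k_0$. By \eqref{defscale}, there is $X_k\sim m_k$ with $\rho_s(X_k)\le c$ for all small $s$.

Apply Lemma \ref{glue} to $(X_k)_{k\ge k_0}$, with $c_k=c$ and $Y_k=\one_{\{X_k\ge a_{k+1}\}}$. It yields $X'\ge b$ such that
\[
\rho_0(X')\le c,\qquad P(X'\ge a_{k+1})\ge\tfrac14\kappa_kp_k=2^{-k}\quad(k\ge k_0).
\]
For $a_k\le x<a_{k+1}$ this gives $P(X'>x)\ge2^{-k}\ge m((x,\infty))$. For $x<b$ we have $P(X'>x)=1$. Thus the law of $X'$ dominates $m$, and (F2) concludes.

In the monetary case with $\theta$ finite, use the scale $u_\theta$. If $\theta=\infty$, statement 2 is trivial, and the proof of 1 applies with $b_k$ chosen so that $\|\zeta_k\|_\infty>k$. If $\theta=-\infty$, statement 1 is void. The proof of 2 uses only the first implication in \eqref{defscale}, which then holds for $u_{-1}$, a function bounded from above.
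\end{proof}

Thus every integrability condition that is sufficient for $\rho_0(X)<\infty$ implies $E[u(X)]<\infty$, and every necessary one is implied by it. We now show that equality of the two domains gives uniform estimates. For $X\in L^\infty$, let
\[
\ell^-(X)=\liminf_n\rho_{t_n}(X),\qquad\ell^+(X)=\limsup_n\rho_{t_n}(X).
\]
These are constants by (F1).

\begin{Proposition}\label{uniform}
Assume \Ab, and suppose that $\D(\rho)=\{X\in L^0_+:E[u(X)]<\infty\}$ for an increasing $u:[0,\infty)\to[1,\infty)$. Then there is $C$ such that, for all bounded $X\ge0$ and all $c\ge0$,
\[
\rho_0(X)<c\ \Rightarrow\ E[u(X)]\le Cu(c),\qquad\qquad\ell^+(X)>c\ \Rightarrow\ u(c)\le CE[u(X)].
\]
\end{Proposition}

\begin{proof}
The variables $\inf_{j\ge n}\rho_{t_j}(X)$ increase to $\ell^-(X)$, and their values under $\rho_0$ are at most $\rho_0(\rho_{t_n}(X))=\rho_0(X)$. By \Ab, we get $\ell^-(X)\le\rho_0(X)$.

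Suppose that the first implication fails for every $C$. Then there are $X_k$ and $c_k$ with $\ell^-(X_k)<c_k$ and $E[u(X_k)]\ge2^{k+2}u(c_k)$. Apply Lemma \ref{glue} with
\[
b=0,\qquad Y_k=u(X_k),\qquad\kappa_k=1/E[u(X_k)]\le2^{-k-2},
\]
and put $X=\sum_k\one_{A_k}X_k$ and $X'=\sum_k\one_{A_k}c_k$. By \eqref{mass},
\[
E[u(X')]\le u(0)+\sum_k2^{-k-2}<\infty,\qquad E[u(X)]\ge\sum_k\tfrac14=\infty .
\]
So $X'\in\D(\rho)$ and $X\notin\D(\rho)$, which contradicts \eqref{glued}.

Suppose that the second implication fails for every $C$. Then there are $X_k$ and $c_k$ with $\ell^+(X_k)>c_k$ and $u(c_k)\ge2^{k+2}E[u(X_k)]$. Apply the reversed form of the lemma with $b=0$, $Y_k=u(X_k)$ and $\kappa_k=1/u(c_k)$. This time
\[
E[u(X)]\le u(0)+\sum_k2^{-k-1}<\infty,\qquad E[u(X')]\ge\sum_k\tfrac12=\infty,
\]
while $\rho_0(X)\ge\rho_0(X')$. This is again a contradiction.
\end{proof}

\subsection{Classification of law invariant domains}

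We can now prove the main result.

\begin{Theorem}\label{main}
Let $\rho$ be a monetary valuation satisfying \Ab. Then $\D(\rho)$ is law invariant if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $\D(\rho)=L^0_+$.
\item[(b)] There is $C$ such that $C^{-1}(1+E[X])\le1+\rho_0(X)\le C(1+E[X])$ for all $X\ge0$. In this case $\D(\rho)=L^1_+$.
\item[(c)] There is $\theta\in(0,\infty)$ such that
\[
\sup_{X\in L^\infty}\Big|\rho_0(X)-\frac1\theta\log E[e^{\theta X}]\Big|<\infty .
\]
In this case $\D(\rho)=\{X\in L^0_+:E[e^{\theta X}]<\infty\}$.
\item[(d)] $\D(\rho)=L^\infty_+$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The domains stated in (b) and (c) follow from the estimates by truncation, so each condition is sufficient. Conversely, let $\D(\rho)$ be law invariant.

\textbf{Step 1}: Let $\theta$ be given by Theorem \ref{sandwich}. By Proposition \ref{unbounded},
\[
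\D(\rho)=\{X\in L^0_+:e_\theta(X)<\infty\}.
\]
This is (a) if $\theta<0$ and (d) if $\theta=\infty$. Otherwise, let $u(x)=1+x$ if $\theta=0$ and $u(x)=e^{\theta x}$ if $\theta>0$. Since $u$ is continuous, Proposition \ref{uniform} gives, for bounded $X\ge0$,
\begin{equation}\label{two}
E[u(X)]\le Cu(\rho_0(X)),\qquad u(\ell^+(X))\le CE[u(X)].
\end{equation}

\textbf{Step 2}: There is $C_0$ such that, for every $M>0$, we have $\rho_0(M\one_B)\le C_0$ as soon as $P(B)$ is small enough. Otherwise we could find $M_k$ and $B_k$ with $\rho_0(M_k\one_{B_k})>k$ and $P(B_k)u(M_k)\le2^{-k}$. The variable $X=\sup_kM_k\one_{B_k}$ would then satisfy $E[u(X)]<\infty$ and $\rho_0(X)=\infty$, which contradicts Step 1.

\textbf{Step 3}: Let $X\ge0$ be bounded and let $B_n=\{\rho_{t_n}(X)>\ell^+(X)+1\}$. Then $P(B_n)\to0$ and
\[
\rho_{t_n}(X)\le\ell^+(X)+1+\|X\|_\infty\one_{B_n}.
\]
Applying $\rho_0$ and Step 2, we get $\rho_0(X)\le\ell^+(X)+1+C_0$. Since $u(x+y)\le u(x)u(y)$ for $x,y\ge0$, the estimates \eqref{two} now yield a constant $C'$ with
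\[
\frac1{C'}E[u(X)]\le u(\rho_0(X))\le C'E[u(X)].
\]
For $\theta=0$ this gives (b) by truncation. For $\theta>0$ we take logarithms. This gives (c) for bounded $X\ge0$, and then for all bounded $X$ by adding a constant.
\end{proof}

Without cash additivity, entropy is replaced by an arbitrary expected utility.

\begin{Theorem}\label{maingeneral}
Let $\rho$ be a valuation satisfying \Ab\ and \Ac, with $\D(\rho)\ne L^0_+$. Then $\D(\rho)$ is law invariant if and only if there are an unbounded, strictly increasing $u:[0,\infty)\to[1,\infty)$ and a constant $C$ such that, for all $X\in L^0_+$ and $c\ge0$,
\[
\rho_0(X)<c\ \Rightarrow\ E[u(X)]\le Cu(c),\qquad\qquad\rho_0(X)>c\ \Rightarrow\ u(c)\le CE[u(X)].
\]
In this case $\D(\rho)=\{X\in L^0_+:E[u(X)]<\infty\}$.
\end{Theorem}

\begin{proof}
The two implications give the stated domain, since $u$ is finite and unbounded.

Conversely, let $\D(\rho)$ be law invariant, and let $u$ be a scale with $u(0)=1$, given by Theorem \ref{existscale}. By Proposition \ref{unbounded}, $\D(\rho)=\{X\in L^0_+:E[u(X)]<\infty\}$, so $u$ is unbounded. For bounded $X$ and $\varepsilon>0$, we have $\rho_{t_n}(X)\le\ell^+(X)+\varepsilon$ outside an event whose probability tends to $0$. Hence \Ac\ gives $\rho_0(X)\le\ell^+(X)$. Proposition \ref{uniform} now gives both implications for bounded $X\ge0$, and truncation extends them to $L^0_+$.
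\end{proof}

Two coarser sets are commonly attached to a risk measure, namely its heart and its Orlicz space:
\[
M(\rho)=\{X:\rho_0(\alpha|X|)<\infty\text{ for all }\alpha>0\},\qquad L(\rho)=\{X:\rho_0(\alpha|X|)<\infty\text{ for some }\alpha>0\}.
\]
They can be law invariant even when $\D(\rho)$ is not.

\begin{Corollary}\label{spaces}
Let $\rho$ be a monetary valuation satisfying \Ab.
\begin{enumerate}
\item If $M(\rho)$ is law invariant, it is $L^0$, $L^1$, $L^\infty$ or $L^{\exp}=\{X:E[e^{\alpha|X|}]<\infty\text{ for all }\alpha>0\}$.
\item If $L(\rho)$ is law invariant, it is $L^0$, $L^1$, $L^\infty$ or $\{X:E[e^{\alpha|X|}]<\infty\text{ for some }\alpha>0\}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We show that the set in question equals $M(e_\theta)$, respectively $L(e_\theta)$. Let $\zeta\ge0$. Below, $\Phi$ denotes an increasing bijection of $[0,\infty)$.

1. If $\zeta\notin M(e_\theta)$, Proposition \ref{unbounded}, applied to a multiple of $\zeta$, gives a copy of $\zeta$ outside $M(\rho)$.

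If $\zeta\in M(e_\theta)$, there is $\Phi$ with $\Phi(x)/x\to\infty$ and $e_\theta(\Phi(\zeta))<\infty$. For $0\le\theta<\infty$, choose $b_k\uparrow\infty$ with $E[u_\theta(k\zeta)\one_{\{\zeta\ge b_k\}}]\le2^{-k}$, and give $\Phi$ slope $1$ on $[0,b_1)$ and slope $k$ on $[b_k,b_{k+1})$. For other $\theta$, take $\Phi(x)=x^2$. Proposition \ref{unbounded} gives a copy $X$ of $\zeta$ with $\rho_0(\Phi(X))<\infty$. Since $\alpha x-\Phi(x)$ is bounded from above for each $\alpha$, we have $X\in M(\rho)$.

2. If $\zeta\in L(e_\theta)$, the proposition gives a copy of $\zeta$ in $L(\rho)$.

Otherwise there is $\Phi$ with $\Phi(x)/x\to0$ and $e_\theta(\Phi(\zeta))=\infty$. For finite $\theta$, choose $0=b_0<b_1<\cdots$ with $E[u_\theta(\zeta/k)\one_{\{\zeta\le b_k\}}]\ge k$, and give $\Phi$ slope $1/k$ on $(b_{k-1},b_k]$. For $\theta=\infty$, take $\Phi(x)=\sqrt x$. We get a copy $X$ of $\zeta$ with $\rho_0(\Phi(X))=\infty$. Since $\Phi(x)-\alpha x$ is bounded from above for each $\alpha>0$, we have $X\notin L(\rho)$.
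\end{proof}

\section{Related penalties and BSDEs with jumps}\label{BSDE}

\subsection{Time consistent penalties}

We return to the problem of Section \ref{problem}. The minimal penalty is
\[
\overline\gamma(Q)=\sup_{X\in L^\infty}\big\{E_Q[X]-\rho_0(X)\big\}.
\]
It is the largest convex, $L^1(P)$-lower semicontinuous minorant of $\gamma$, and it defines the same value $V$.

\begin{Theorem}\label{penalties}
For payoffs $\U$ bounded from above, the finiteness of $V(\U)$ depends only on the law of $\U$ if and only if one of the following holds for some constant $C>0$.
\begin{enumerate}
\item[(i)] $dQ/dP\le C$ for every $Q$ with $\gamma(Q)<\infty$.
\item[(ii)] There is $K>0$ such that $KH(Q|P)-C\le\overline\gamma(Q)\le KH(Q|P)+C$ for all $Q\ll P$.
\item[(iii)] For every event $A$ with $P(A)>0$ there is $Q$ with $Q(A)\ge1/C$ and $\gamma(Q)\le C$.
\end{enumerate}
The exact condition for $V(\U)>-\infty$ is then, respectively, $\U\in L^1$, $E[e^{-\U/K}]<\infty$, or $\U\in L^\infty$.
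\end{Theorem}

\begin{proof}
We apply Theorem \ref{main} to the valuation of Proposition \ref{isvaluation}. Since $\gamma(P)=0$, we have $\rho_0(X)\ge E[X]$, which excludes (a).

If (b) holds and $\gamma(Q)<\infty$, then $nQ(A)-\gamma(Q)\le C(1+nP(A))$ for all $n$ and $A$. Letting $n\to\infty$ gives (i). Conversely, (i) gives $E[X]\le\rho_0(X)\le CE[X]$ for $X\ge0$.

The functionals $e_\theta$ and $\theta^{-1}H(\cdot|P)$ are conjugate, and so are $\rho_0$ and $\overline\gamma$. Hence (c) is equivalent to (ii), with $K=1/\theta$.

If (d) holds, there is $C$ such that $\rho_0(C\one_A)>1$ whenever $P(A)>0$. Otherwise there would be events with $0<P(A_k)\le2^{-k}$ and $\rho_0(4^k\one_{A_k})\le1$. By convexity and \Ab, the unbounded variable $\sum_{k\ge1}2^k\one_{A_k}$ would belong to $\D(\rho)$. So for each $A$ some $Q$ satisfies $CQ(A)-\gamma(Q)>1$, which gives (iii). Conversely, (iii) gives $\rho_0(X)\ge n/C-C$ whenever $X\ge0$ and $P(X\ge n)>0$.
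\end{proof}

\begin{Remark}
The entropic lower bound of \citet{KMT} excludes (iii). Case (i) is excluded as soon as some constant drift $\eta\ne0$ has finite penalty. In that situation, an exact integrability condition exists if and only if (ii) holds.

This already fails for the discounted entropic penalty, say with $S_t=e^{-t}$. There $\gamma$, and hence $\overline\gamma$, is at least $\beta e^{-T/3}$ times the relative entropy on $\F_{T/3}$. Large constant drifts on $[0,T/3]$ force $K\ge\beta e^{-T/3}$, whereas large constant drifts on $[2T/3,T]$ force $K\le\beta e^{-2T/3}$.
\end{Remark}

The next result shows that the two classes of penalties in \citet{FMM} meet only at entropic growth, even if constants are ignored.

\begin{Corollary}
Let $f:[0,\infty)\to\R$ be convex with $f(x)/x\to\infty$, and let $D_f(Q)=E[f(dQ/dP)]$. Suppose that a time consistent penalty satisfies $C^{-1}D_f-C\le\gamma\le CD_f+C$. Then $f(x)/(x\log x)$ is bounded and bounded away from $0$ as $x\to\infty$.
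\end{Corollary}

\begin{proof}
By Jensen's inequality, the conjugate of either bound at $X\in L^\infty$ can be computed with densities that are functions of $X$. So both conjugates depend only on the law, and $\rho_0$ lies between them. By Corollary \ref{between}, so does some $e_\theta$, and $\theta\ge0$ because $\rho_0\ge e_0$.

Since $D_f$ is convex and lower semicontinuous, the conjugate $e_\theta^*$ satisfies the same bounds as $\gamma$. The case $\theta=0$ is excluded because $D_f$ is finite on bounded densities. The case $\theta=\infty$ is excluded because $D_f$ is unbounded. Hence $e_\theta^*=\theta^{-1}H(\cdot|P)$. Finally, take $dQ/dP=x\one_A$ with $P(A)=1/x$. Then $H(Q|P)=\log x$ and $D_f(Q)=f(x)/x+O(1)$.
\end{proof}

\subsection{The generator of the BSDE}

Let the filtration be generated by a Brownian motion $W$ in $\R^d$, $d\ge1$, and an independent Poisson random measure with intensity $\lambda(dx)dt$ and compensated measure $\widetilde\mu$. Consider
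\begin{equation}\label{bsde}
Y_t=X+\int_t^Tg(s,Z_s,\widetilde Z_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int\widetilde Z_s(x)\,\widetilde\mu(ds,dx).
\end{equation}
The generator $g(t,z,\widetilde z)$ is a deterministic measurable function, defined for $z\in\R^d$ and $\widetilde z\in L^2(\lambda)\cap L^\infty(\lambda)$. It is continuous in $t$ and satisfies $g(t,0,0)=0$, but it need not be convex. We only assume that the theory for bounded terminal values is available.
\begin{itemize}
\item[\Ag] For each $X\in L^\infty$, equation \eqref{bsde} has a unique solution with $Y$ bounded and $(Z,\widetilde Z)$ square integrable. The maps $\rho_t(X)=Y_t$ form a monetary valuation satisfying \Ab.
\end{itemize}
Thus $X\in\D(\rho)$ means that the solutions with terminal values $X\wedge n$ stay bounded at time $0$. The entropic generator is
\[
g_\theta(z,\widetilde z)=\frac\theta2|z|^2+\frac1\theta\int\big(e^{\theta\widetilde z}-1-\theta\widetilde z\big)\,d\lambda .
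\]

\begin{Theorem}\label{generator}
Assume \Ag, and suppose that $\D(\rho)$ is none of $L^0_+$, $L^1_+$ and $L^\infty_+$. Then $\D(\rho)$ is law invariant if and only if, for some $\theta\in(0,\infty)$,
\begin{equation}\label{pert}
\int_0^T\sup_{z,\widetilde z}\big|g(t,z,\widetilde z)-g_\theta(z,\widetilde z)\big|\,dt<\infty .
\end{equation}
Whenever \Ag\ and \eqref{pert} hold, $\D(\rho)=\{X\in L^0_+:E[e^{\theta X}]<\infty\}$.
\end{Theorem}

\begin{proof}
Write $\Delta=g-g_\theta$.

\textbf{Step 1}: Assume \eqref{pert}. For a bounded solution, It\^o's formula shows that
\[
\exp\Big(\theta Y_t+\theta\int_0^t\Delta(s,Z_s,\widetilde Z_s)\,ds\Big)
\]
is a local martingale. It is bounded, hence a martingale. So $|\rho_0(X)-e_\theta(X)|$ is at most the integral in \eqref{pert}, and case (c) of Theorem \ref{main} holds.

\textbf{Step 2}: Assume that $\D(\rho)$ is law invariant. By Theorem \ref{main}, $|\rho_0-e_\theta|\le C$ on $L^\infty$ for some $\theta\in(0,\infty)$. Let $t\mapsto(z_t,\widetilde z_t)$ be deterministic and measurable, with finitely many values. Put
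\[
N_t=\int_0^tz_s\,dW_s+\int_0^t\!\!\int\widetilde z_s(x)\,\widetilde\mu(ds,dx),\qquad\tau_n=T\wedge\inf\{t:|N_t|\ge n\}.
\]
The process $N$ has bounded jumps. Hence $N-\int_0^\cdot g(s,z_s,\widetilde z_s)\,ds$, stopped at $\tau_n$, is a bounded solution of \eqref{bsde}. Its terminal value $X_n$ satisfies $\rho_0(X_n)=0$.

By the L\'evy--Khintchine formula, $L=\exp(\theta N-\theta\int_0^\cdot g_\theta(z_s,\widetilde z_s)\,ds)$ is a martingale, and
\[
e^{\theta X_n}=L_{\tau_n}\exp\Big(-\theta\int_0^{\tau_n}\Delta(s,z_s,\widetilde z_s)\,ds\Big).
\]
The last factor is uniformly bounded, the family $(L_{\tau_n})$ is uniformly integrable, and a.s.\ $\tau_n=T$ for large $n$. So $e_\theta(X_n)\to-\int_0^T\Delta(s,z_s,\widetilde z_s)\,ds$, and
\[
\Big|\int_0^T\Delta(s,z_s,\widetilde z_s)\,ds\Big|\le C .
\]

The supremum of a family of continuous functions on $[0,T]$ is the supremum of a countable subfamily. Choose such a sequence of pairs $(z,\widetilde z)$ for $\sup_{z,\widetilde z}\Delta$, starting with $(0,0)$. At each time take the best of the first $n$ pairs, and let $n\to\infty$. Monotone convergence gives $\int_0^T\sup_{z,\widetilde z}\Delta\,dt\le C$. The same holds for $-\Delta$, which proves \eqref{pert}.
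\end{proof}

In a Brownian filtration the result can be stated directly in terms of solvability. Here a solution has $Y$ continuous and $\int_0^T|Z_t|^2dt<\infty$ a.s.

\begin{Corollary}
Let $\lambda=0$, and let $g:\R^d\to[0,\infty)$ satisfy $g(0)=0$ and
\[
|g(z)-g(z')|\le C(1+|z|+|z'|)|z-z'|.
\]
Let $\mathcal S$ be the set of $X\in L^0_+$ for which \eqref{bsde} has a solution with $Y\ge0$. Then $\mathcal S$ is law invariant if and only if $\mathcal S=L^1_+$ or $g(z)-\frac\theta2|z|^2$ is bounded for some $\theta>0$. The first case cannot occur if $g$ is convex and not identically zero.
\end{Corollary}

\begin{proof}
For bounded terminal values, existence and monotone stability are due to \citet{Kob}. Uniqueness and comparison follow from the BMO linearization of \citet{HIM}. So \Ag\ holds. Since $g(0)=0$, stopped solutions are solutions.

We check that $\mathcal S=\D(\rho)$, using the localization of \citet{BH06}. Let $Y^n$ be the bounded solution with terminal value $X\wedge n$. Suppose that $Y\ge0$ is a solution with terminal value $X$. For $n>Y_0$, let $\tau=T\wedge\inf\{t:Y_t\ge n\}$. Then $Y^n_\tau\le Y_\tau\le n$, and comparison gives $Y^n_0\le Y_0$. So $X\in\D(\rho)$.

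Conversely, let $X\in\D(\rho)$. For $k>\rho_0(X)$, put $\tau_k=T\wedge\inf\{t:\sup_nY^n_t>k\}$. The $Y^n$ form an increasing sequence of nonnegative supermartingales, so $P(\tau_k<T)\le\rho_0(X)/k$. By continuity, $Y^n\le k$ on $[0,\tau_k]$. By monotone stability, $\sup_nY^n$ stopped at $\tau_k$ is a bounded solution. Since a.s.\ $\tau_k=T$ for large $k$, we get $X\in\mathcal S$.

As $0\le g(z)\le C'(1+|z|^2)$, comparison gives $e_0\le\rho_0\le e_{2C'}+C'T$. So $\D(\rho)$ is neither $L^0_+$ nor $L^\infty_+$, and Theorem \ref{generator} gives the equivalence.

Finally, a convex $g\not\equiv0$ satisfies $g(z)\ge\eta\cdot z-c$ for some $\eta\ne0$. Then $\rho_0(X)\ge E[e^{\eta\cdot W_T-|\eta|^2T/2}X]-cT$, which is infinite for some $X\in L^1_+$.
\end{proof}

For instance, let $g(z)=|z|^\alpha$ with $1\le\alpha<2$, or $g(z)=\frac12|z|^2+\log(1+|z|)$. For these generators, no condition on the law of the terminal value is both necessary and sufficient for the existence of a nonnegative solution.

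\section{Appendix}

\begin{proof}[Proof of Proposition \ref{isvaluation}]
For $Q\sim P$ and $X\in L^\infty$, put $J_t(Q)=E_Q[X-R_{t,T}(Q)|\F_t]$, with the value $-\infty$ allowed. We have $R\ge0$ and $R(P)=0$. Hence $\rho_t$ maps into $L^\infty(\F_t)$, satisfies (i)--(iii) of Definition \ref{valuation}, and commutes with the addition of constants. Property \Ab\ follows by exchanging suprema.

Let $Q,Q'\sim P$ have density processes $D,D'$, and let $A\in\F_t$. The density $\one_{A^c}D_T+\one_AD_tD'_T/D'_t$ defines an equivalent probability. Its coefficients are those of $Q'$ on $(t,T]\times A$ and those of $Q$ elsewhere. So the family $(J_t(Q))_Q$ is directed upwards, and there are $Q^0=P,Q^1,\dots$ with $J_t(Q^n)\uparrow\rho_t(X)$.

For $s\le t$ we have $J_s(Q)=E_Q[J_t(Q)-R_{s,t}(Q)|\F_s]$. Replacing $Q$ by $Q^n$ after time $t$ and using monotone convergence, we obtain
\[
\rho_s(X)=\esssup_{Q\sim P}E_Q\big[\rho_t(X)-R_{s,t}(Q)\,\big|\,\F_s\big].
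\]
The right hand side is unchanged when $X$ is replaced by $\rho_t(X)$, which proves (iv).

Finally, let $Q\ll P$ have density process $D$. The measure $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon P$ is equivalent to $P$. Its coefficients are those of $Q$ multiplied by $(1-\varepsilon)D_-/((1-\varepsilon)D_-+\varepsilon)$. The convexity of $r$ then gives $\gamma(Q^\varepsilon)\le(1-\varepsilon)\gamma(Q)$. Hence
\[
\rho_0(X)=\sup\big\{E_Q[X]-\gamma(Q):Q\ll P,\ \gamma(Q)<\infty\big\}
\]
for bounded $X$. By monotone convergence, the same holds for every $X$ bounded from below.
\end{proof}

\end{document}
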